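\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\er}{\mathrm{er}_2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Diversity as a Renewable Resource:\\ When Gradient Descent Restores Its Own Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained on long sequences of tasks tend to lose the diversity of their units, and common remedies put randomness back by hand. We prove that gradient descent can regenerate this diversity without such help. We study a layer of $m$ units with normalized incoming weights, under an arbitrary smooth head, in the feature-learning regime. Each task is an arbitrary data set placed in a random low-dimensional subspace of $\R^d$, and the outgoing weights restart from zero. The long-run fate of the layer is governed by a kernel computed from training on a single task. If this training shifts the mean pre-activation, the effective rank falls to a constant independent of the width, and plasticity is lost. If the units are sign-symmetric, as with tanh or concatenated activations, and their features move nonlinearly, the opposite happens. From any state whose effective rank exceeds a fixed constant, units that are $\varepsilon$-close to being clones separate within $O(d\log(d/\varepsilon))$ tasks. The effective rank returns to the order of a random initialization, the learning curve on a new task matches that of a fresh network, and both persist for $\exp(d^{\kappa})$ tasks. We also prove that batch normalization can turn collapse into recovery, and that the threshold on the initial rank cannot be removed.
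\end{abstract}

\section{Introduction}

A network that has been trained on many tasks often learns a new one more slowly than a freshly initialized copy. This \emph{loss of plasticity} (LoP) comes with duplicated units and a falling effective rank. A widespread reading is that random initialization supplies a finite stock of diversity, which training spends. Accordingly, successful remedies inject noise or resample units \citep{ash,dohare}, and \citet{dohare} conclude from their experiments that sustained learning needs a random component besides gradient descent.

\citet{lop} gave this picture a geometric form. They proved that cloned units span invariant \emph{LoP manifolds}, which gradient descent cannot leave on any data, and observed that noise and dropout move a network away from them. They asked when these manifolds are stable, and whether a network that has left one is ever as good as new. Invariance decides neither question, because it concerns exact clones only.

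This paper addresses both questions for a wide layer trained on a stream of randomly oriented tasks. Its main result is that \textbf{recovery can be complete, and needs no randomness in the learner}. Take a constant number of well-spread units, copy each as often as desired, and separate the copies by a tiny amount. For a broad class of architectures, continued gradient descent turns this layer into one that learns like a fresh layer of the full width. For another broad class, the same protocol takes a fresh layer of any width down to bounded effective rank.

The mechanism is that training on a task acts on pre-activations as a nonlinear map, and across tasks this map plays the role that an activation function plays across the layers of a deep random network. Its nonlinear part decorrelates units, and its mean aligns them.

\paragraph{Summary of Contributions.}
\begin{itemize}[leftmargin=*]
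\item \textbf{A Law for Feature Correlations (Sec.~\ref{sec:kernel}).} We define the \emph{training kernel} of a task and show that it drives the correlations between units. The decorrelation potential of \citet{lop} bounds the rate at which training regains rank.
\item \textbf{Collapse (Sec.~\ref{sec:collapse}).} A nonzero mean shift forces bounded effective rank and a loss gap that width does not close.
\item \textbf{Complete Recovery (Sec.~\ref{sec:recovery}).} For balanced rules, rank and learning curves return to those of a fresh layer. There is no small-step or lazy-training assumption.
\item \textbf{Architectures (Sec.~\ref{sec:arch}).} We place standard activations, concatenation and batch normalization on either side of this divide.
\end{itemize}

\subsection{Background and Related Work}

\paragraph{Invariant manifolds and their stability.}
Cloned units were studied as a source of plateaus by \citet{fukumizu}, and as data-independent invariant sets by \citet{ziyin}, \citet{zhao} and \citet{lop}. \citet{chen} give a sufficient condition for gradient noise to make such a set locally attractive. These works describe the dynamics on or near the set. We follow a layer from the neighborhood of a cloning manifold all the way back to the statistics of its initialization.

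\paragraph{Theory and remedies for LoP.}
\citet{kim} show that overparameterization sustains plasticity in linear and lazy models, and name feature learning as an open direction. \citet{wang} construct checkpoints where structural metrics fail to predict trainability. Concatenated ReLUs \citep{abbas}, Fourier features \citep{lewandowski} and normalization with weight projection \citep{lyle} help in experiments. \citet{nakatsuka} trace LoP, largely experimentally, to a drift of pre-activation means under asymmetric activations. Their mean is over inputs for one unit, whereas ours is over units. We know of no earlier proof that gradient descent restores the diversity and learning curves of a random initialization without injected noise.

\paragraph{Kernel maps and common noise.}
Tracking weight overlaps in high dimension goes back to \citet{saad}; see also \citet{benarous}. The Hermite analysis of kernel maps follows \citet{fixed} and \citet{lop}. Exponents like our $K'(1)-K(1)$ are known for particles carried by a common random flow on a sphere \citep{raimond,agazzi}. Here the flow depends on the whole layer through the loss, the width may greatly exceed the dimension, and the horizon is far longer than that of a differential-equation limit.

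\section{The Training Kernel: Feature Correlations across Tasks}
\label{sec:kernel}

Consider a layer
\[
f(x)=\frac1m\sum_{j=1}^m A_j\,\phi(w_j\cdot x),\qquad w_j\in\R^d,\quad |w_j|=1,
\]
where $\phi$ may be vector-valued. Its output enters a head, which may be a deep trainable network, and then a loss. All these maps are \emph{tempered}: smooth, with every derivative of polynomial growth.

A task consists of labeled points $s_1,\dots,s_N\in\R^k$. They are presented as $x_a=Xs_a$, where $X\in\R^{d\times k}$ is uniformly random subject to $X^\top X=dI$. This is the rotational analogue of permuting pixels. Each task starts with $A_j=0$, an option in the protocol of \citet{lop}. The learner takes $T$ gradient steps with the feature-learning rates $\eta m/d$ for $w_j$, $\eta m$ for $A_j$, and $\eta$ for the head. It then rescales each $w_j$ to unit length. The data, the head, $T$ and $\eta$ are arbitrary, but do not grow with $m$ or $d$.

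Within a task, unit $j$ is described by $z_j=X^\top w_j\in\R^k$, which moves by an amount of order one. Units interact only through the outputs of the layer. Let $o$ list these outputs, at all steps and on all training and test points. Given $o$, the trajectory of each unit is a function of its own initial $z_j$. Each entry of $o$ is in turn an average over units of a function of $z_j$ and earlier entries. We use only this structure, which also allows mini-batches, momentum and batch normalization.

\begin{definition}[Rule]
\label{def:rule}
Fix $k,D,\Lambda$. A \emph{rule} is a pair of $C^3$ maps $F:\R^k\times\R^D\to\R^k$ and $H:\R^k\times\R^D\to\R^D$ whose derivatives of orders $0$ to $3$ are bounded by $\Lambda(1+|z|+|o|)^\Lambda$, and such that $H_a(z,o)$ depends only on $z,o_1,\dots,o_{a-1}$. For a probability measure $\pi$ on $\R^k$ with all moments finite, let $o(\pi)$ be the unique solution of $o=\int H(z,o)\,d\pi(z)$. One task updates the layer by
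\begin{equation}
\label{eq:update}
o=o\Big(\frac1m\sum_j\delta_{z_j}\Big),\qquad z_j^+=F(z_j,o),\qquad
\tilde w_j=w_j+\frac{X(z_j^+-z_j)}{d},\qquad w_j^+=\frac{\tilde w_j}{|\tilde w_j|}.
\end{equation}
In a \emph{stream}, each rule may depend on the entire past, and $X$ is then drawn afresh.
\end{definition}

The matrix $C_{ij}=w_i\cdot w_j$ is the correlation matrix of the pre-activations. Its R\'enyi-2 effective rank is $\er(C)=m^2/\|C\|_F^2$. We write
\[
n=\min(m,d),\qquad \rho=\frac1{\er(C)},\qquad \mu=\Big|\frac1m\sum_jw_j\Big|^2,\qquad V=\rho+\mu .
\]
Always $\rho\ge1/n$ and $V\le2\sqrt\rho$. A \emph{fresh} layer has independent uniform $w_j$, so that $\E\rho=\frac1m+\frac{m-1}{md}$ and $\E V\le3/n$.

\begin{definition}[Training kernel]
Let $g\sim\mathcal N(0,I_k)$ and $o_*=o(\mathcal N(0,I_k))$. The \emph{training map} $F_*=F(\cdot,o_*)$ describes what the task does to a fresh, infinitely wide layer. For standard Gaussians $g,g'$ with cross-covariance $cI_k$, the \emph{training kernel} is
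\[
K(c)=\E\,F_*(g)\cdot F_*(g')=\sum_{\ell\ge0}b_\ell c^\ell .
\]
By Mehler's formula, $b_\ell\ge0$ is the squared norm of the degree-$\ell$ Hermite component of $F_*$. The \emph{mean shift} is $\beta=b_0=|\E F_*(g)|^2$, and the \emph{nonlinearity} is $\gamma=\sum_{\ell\ge2}b_\ell$.
\end{definition}

\paragraph{Constants.}
Throughout, $\gamma_0\in(0,1]$ is fixed. Unless stated otherwise, the positive constants $\kappa,d_0,c_0,r_0,r_1,\varepsilon_0$ and those in $O(\cdot)$ depend only on $k,D,\Lambda,\gamma_0$. Every theorem assumes $d\ge d_0$ and $m\le\exp(d^\kappa)$. We put $t_{\max}=\lfloor\exp(d^\kappa)\rfloor$.

\begin{theorem}[Correlation dynamics]
\label{thm:flow}
For every layer and every rule,
\[
d\;\E[C_{ij}^+-C_{ij}]=K(C_{ij})-K(1)\,C_{ij}+O(\sqrt V).
\]
If $\beta=0$, then with the decorrelation potential $\Psi(C)=\sum_{i\ne j}C_{ij}^2(1-C_{ij}^2)$,
\[
d\;\E[\rho^+-\rho]\le-\gamma\,\frac{\Psi(C)}{m^2}+O\big(V^{5/4}+d^{-1}\big).
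\]
\end{theorem}

\paragraph{Proof idea.}
A task replaces the contribution $z_i\cdot z_j/d$ to $C_{ij}$ by $z_i^+\cdot z_j^+/d$. When $V$ is small, $o$ is close to $o_*$, even if the units are heavily duplicated. This gives the first formula. Summing it over pairs would leave an error of order $V$ in the second, as large as the main term. We instead measure the feedback in the seminorm defined by $C$, which gains a factor $\rho^{1/4}$. That gain makes it possible to treat interactions of any strength. See Appx.~\ref{app:drift}.

\begin{remark}
\citet{lop} use $\Psi$ to bound the rank gained in one forward pass through $\phi$. In Theorem~\ref{thm:flow}, $F_*$ takes the place of $\phi$, and $\Psi$ controls the evolution of the weights. For two near-clones, $\log(1-C_{ij})$ has drift about $(K'(1)-K(1))/d$ (Lemma~\ref{lem:drift}), and
\[
K'(1)-K(1)=\sum_{\ell\ge2}(\ell-1)b_\ell-\beta .
\]
Thus nonlinear feature learning repels a high-rank layer from a cloning manifold, while mean shift attracts it.
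\end{remark}

\section{Emergence of Rank Collapse from Mean Shift}
\label{sec:collapse}

When $\beta>0$, each task adds a common vector to all units. These vectors accumulate, while normalization erodes the initial differences between units.

\begin{theorem}[Collapse]
\label{thm:collapse}
Suppose every rule in the stream has $\beta\ge\gamma_0$. For every initial layer and every $t\ge c_0d$,
\[
\Pr\big[\er(C(t))\le r_1\big]\ge1-\exp(-d^\kappa).
\]
\end{theorem}

The bound $r_1$ depends on neither width nor dimension. The collapse has a cost even on a very simple probe: fit the target $1$ at one new input $Xs$, $|s|=1$, with squared loss, by running gradient flow on the outgoing weights for time $\theta$.

\begin{corollary}[Loss of plasticity]
\label{cor:lop}
In Theorem~\ref{thm:collapse}, let $\phi$ be scalar with $\E[(g^2-1)\phi(g)^2]\ne0$ for $g\sim\mathcal N(0,1)$. For every $\theta>0$ and $t\ge c_0d$, the expected probe loss exceeds that of a fresh layer by at least $c-O(1/n)$. Here $c>0$ and the implied constant may also depend on $\phi$ and $\theta$.
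\end{corollary}

\paragraph{Proof idea.}
Whenever $V$ is small, it grows at rate about $\beta/d$. At bounded rank, the activity of the layer fluctuates by a constant amount from one input to another. Its mean is unchanged, and the probe loss is a strictly convex function of it. See Appx.~\ref{app:collapse}.

\section{Recovery without Perturbations}
\label{sec:recovery}

When $\beta=0$, a small common offset of the units could still be amplified through the loss. This is measured by the \emph{response matrix}
\[
R=\frac{\partial}{\partial v}\Big|_{v=0}\E\,F\big(g+v,\;o(\mathcal N(v,I_k))\big).
\]

\begin{definition}[Balanced stream]
A stream is \emph{balanced} if all its rules satisfy {\rm(S)}, or all satisfy {\rm(C)}.
\begin{itemize}[leftmargin=2.4em]
\item[\rm(S)] \textbf{Sign-symmetric.} $F(-z,o)=-F(z,o)$, $H(-z,o)=H(z,o)$, and $\gamma\ge\gamma_0$.
\item[\rm(C)] \textbf{Centered.} $\beta=0$, $\sum_{\ell\ \mathrm{even}}b_\ell\ge\gamma_0$, and $\|R\|_F^2\le K(1)-\gamma_0$.
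\end{itemize}
\end{definition}

\begin{theorem}[Complete recovery]
\label{thm:recovery}
Let the stream be balanced and let $\varepsilon\in(0,1)$. Start from any layer with
\[
\er(C(0))\ge r_0\qquad\text{and}\qquad|C_{ij}(0)|\le1-\varepsilon\quad(i\ne j).
\]
The following hold in the range $c_0\,d\log(n/\varepsilon)\le t\le t_{\max}$.
\begin{enumerate}[leftmargin=*]
\item \textbf{No duplicates.} With probability at least $1-\exp(-d^\kappa)$, we have $|C_{ij}(t)|\le\frac12$ simultaneously for all $i\neq j$ and all such $t$.
\item \textbf{Fresh rank.} $\displaystyle \E\,\frac1{\er(C(t))}\le\frac1m+O\Big(\frac1{m^{5/4}}+\frac1d\Big)$.
\item \textbf{Fresh learning curves.} If the layer at time $t$ is trained with any rule, balanced or not, its outputs satisfy $\E|o-o_*|^2=O(1/n)$. Hence all its training and test outputs, at all steps, are within $O(n^{-1/2})$ in $L^2$ of those of a fresh layer of the same size.
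\end{enumerate}
\end{theorem}

\paragraph{Proof idea.}
Two estimates support each other. While $V$ is small, every pair of near-clones separates exponentially, at a rate that does not depend on how close they are. While no new pairs become strongly correlated, Theorem~\ref{thm:flow} keeps $V$ small, however long the old pairs take to separate. Once all pairs have separated, $\Psi(C)/m^2$ is comparable to $\rho-1/m$, which then decays to its floor. See Appx.~\ref{app:recovery}.

\paragraph{Implication for cloned networks.}
Copying every unit the same number of times leaves $\er(C)$ unchanged. The theorem therefore applies to a base layer of constant size that has been cloned to width $m$ and slightly perturbed. For $1\ll m\ll d$, its effective rank grows from a constant to $(1-o(1))m$ in probability. Some separation is necessary, since exact clones remain clones. Zeroing the outgoing weights and rescaling cannot supply it, as both treat equal units equally. Nor is the randomness of the tasks sufficient for recovery, since Theorem~\ref{thm:collapse} has the same randomness.

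\paragraph{A point of no return.}
Near the manifold on which all units coincide, $o$ is no longer close to $o_*$, and another exponent takes over. It is computed from a network of width one:
\[
\chi=\E\,\|\partial_zF(g,o(\delta_g))\|_F^2-\E\,|F(g,o(\delta_g))|^2,
\]
where $\partial_z$ acts on the first argument only.

\begin{theorem}[Attraction to the fully cloned manifold]
\label{thm:trap}
Suppose every rule has $\chi\le-\gamma_0$, and $C_{ij}(0)\ge1-\varepsilon_0$ for all $i,j$. With probability at least $1-\exp(-d^\kappa)$,
\[
1-C_{ij}(t)\le2\varepsilon_0\exp\big(-\gamma_0t/(4d)\big)\qquad\text{for all }i,j\text{ and all }t\le t_{\max}.
\]
\end{theorem}

\subsection{Which Architectures Recover}
\label{sec:arch}

Say that a rule \emph{collapses} if $\beta>0$, and \emph{recovers} if it satisfies (S) or (C) for some $\gamma_0>0$. Theorems~\ref{thm:collapse} and~\ref{thm:recovery} then apply to any stream drawn from finitely many rules of the same type.

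\begin{proposition}
\label{prop:arch}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item \textbf{Symmetric units.} Let $\phi(-u)=J\phi(u)$ with $J$ orthogonal. For every data set, head, loss, $\eta$ and $T$, the rule recovers if $\gamma>0$. If $\phi$ and $\phi'$ are bounded, as for $\tanh$ and $(\sin,\cos)$, then $\gamma>0$ unless $F_*$ is the identity, that is, unless no features are learned.
\item \textbf{Parity is necessary.} Let $\phi$ be scalar and real-analytic, with $\phi^2$ not a polynomial of degree at most two. Consider logistic loss on one example $s>0$, with $k=1$ and $T\ge2$. If $\phi$ is odd or even, the rule recovers for every $s$ and all small $\eta$. Otherwise it collapses for every $s$ outside a discrete subset of $(0,\infty)$ and all small $\eta$.
\item \textbf{Concatenation and normalization.} Let $\phi$ be GELU, SiLU or softplus. Consider cross-entropy on $k\ge3$ orthonormal points, one per class, with logits $f$, $T\ge3$ and small $\eta$. The plain layer collapses. It recovers if $\phi(u)$ is replaced by $(\phi(u),\phi(-u))$. It also recovers if batch normalization, without affine parameters, is inserted before $\phi$.
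\item \textbf{Bistability.} Let $\phi=\tanh$, $k=s=1$, $T=2$ and $\Loss=\frac12(\operatorname{softplus}(f)-2)^2$. For small $\eta$ the rule satisfies {\rm(S)} and has $\chi<0$. Hence the rank hypothesis of Theorem~\ref{thm:recovery} cannot be dropped.
\end{enumerate}
\end{proposition}

\section{Conclusion}

In the setting studied here, the diversity of a random initialization is renewable. Nonlinear feature learning restores it, and a shift of the mean pre-activation depletes it. Both effects can be computed from one task. This gives a common explanation for why concatenation, Fourier features and batch normalization can help. It also gives the effective rank a dynamical meaning: above a width-independent level, a balanced layer without exact clones recovers fully, while near rank one the same layer can be trapped.

Several questions remain. We control one wide layer, with smooth activations, no biases, normalized weights and a readout that restarts from zero. Several persistent wide layers, a persistent readout and correlated task subspaces are not covered. Neither are rules with $\beta=0$ that satisfy neither (S) nor (C). The constants are not optimized, and we report no experiments on their size in practice.

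\appendix
\section{Theoretical Appendix}

\subsection{Concentration of the feedback}

Fix a layer and a rule. Brackets $\av\cdot$ denote averages over $j$, or over all ordered pairs $(i,j)$ including the diagonal. Thus $\rho=\av{C_{ij}^2}$ and $\mu=\av{C_{ij}}=|\bar w|^2$, where $\bar w=\av{w_j}$. By the Schur product theorem, $\av{C_{ij}^\ell}\ge0$ for every $\ell$. Also $\av{C_{ij}^\ell}\le\rho$ for $\ell\ge2$, and
\begin{equation}
\label{eq:op}
\|C\|_{\mathrm{op}}\le m\sqrt\rho,\qquad d^{-1}\le\rho\le V\le2 .
\end{equation}
We write $Y=O_*(a)$ if $\|Y\|_{L^p}=O_p(a)$ for every $p<\infty$, uniformly in the layer, the rule and the unit indices. Such bounds can be multiplied (H\"older) and averaged (Minkowski).

Let $G\in\R^{d\times k}$ be standard Gaussian and $S=(G^\top G/d)^{1/2}$, and realize $X=GS^{-1}$. Then $\|S-I\|\le\|G^\top G/d-I\|=O_*(d^{-1/2})$. For a unit vector $v$, each coordinate of $X^\top v$ exceeds $u$ in absolute value with probability at most $2e^{-u^2/2}$. Since $G^\top v=SX^\top v$,
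\begin{equation}
\label{eq:couple}
X^\top v=O_*(1),\qquad G^\top v-X^\top v=O_*(d^{-1/2}).
\end{equation}
Put $g_j=G^\top w_j$. These are standard Gaussians with cross-covariances $C_{ij}I_k$.

\begin{lemma}[Feedback concentration]
\label{lem:conc}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item If $\psi$ is $C^2$ with fixed polynomial bounds on its derivatives, then $\av{\psi(g_j)}=\E\psi(g)+O_*(\sqrt V)$.
\item $o=o_*+O_*(\sqrt V)$ and $z_j^+=F_*(g_j)+O_*(\sqrt V)$.
\item If $\beta=0$, then $\E|\av{z_j^+}|^2\le(1+\theta)\|R\|_F^2\,\mu+O_\theta(\rho+V^2)$ for every $\theta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the Gaussian Poincar\'e inequality in $L^p$ \citep{pisier}: for a $C^1$ function $Y$ of a standard Gaussian vector, with values in a Euclidean space, $\|Y-\E Y\|_{L^p}\le c_p\big\|\,\|\nabla Y\|_F\big\|_{L^p}$, where $c_p$ depends only on $p$. For scalar $\psi$ and $Y(G)=\av{\psi(g_j)}$,
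\[
\E\nabla Y=\bar w\otimes\E\nabla\psi(g)=O(\sqrt\mu),\qquad
\|\nabla^2Y\|_F^2=\av{C_{ij}^2\tr(\nabla^2\psi(g_i)\nabla^2\psi(g_j))}=O_*(\rho).
\]
Apply the inequality first to $\nabla Y$ and then to $Y$.

(b) Induction on the coordinate gives $o=O_*(1)$ and $o_*=O(1)$. Next,
\[
o_a-o_{*,a}=\av{H_a(z_j,o)-H_a(g_j,o_*)}+\av{H_a(g_j,o_*)}-\E H_a(g,o_*).
\]
The first average is $O_*(\sqrt V)$ by the mean value theorem, \eqref{eq:couple} and induction on $a$. The rest is $O_*(\sqrt V)$ by (a). The claim for $z_j^+$ follows from the mean value theorem.

(c) Let $J_F=\E\,\partial_oF(g,o_*)$ and $J_H=\E\,\partial_oH(g,o_*)$. The matrix $J_H$ is strictly triangular, so $(I-J_H)^{-1}=O(1)$. Taylor's formula in $o$, together with (a) for $\partial_oF$ and $\partial_oH$, gives
\begin{align*}
(I-J_H)(o-o_*)&=\av{H(g_j,o_*)}-o_*+O_*(V+d^{-1/2}),\\
\av{z_j^+}&=\av{F_*(g_j)}+J_F(o-o_*)+O_*(V+d^{-1/2}).
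\end{align*}
Hence $\av{z_j^+}=\av{\mathcal I(g_j)}+O_*(V+d^{-1/2})$, where
\[
\mathcal I(z)=F_*(z)+J_F(I-J_H)^{-1}\big(H(z,o_*)-o_*\big).
\]
We have $\E\mathcal I(g)=0$ because $\beta=0$. Differentiating $o=\E H(g+v,o)$ in $v$ shows that $\E\nabla\mathcal I(g)=R$. So the degree-one Hermite component of $\mathcal I$ has squared norm $\|R\|_F^2$, and Mehler's formula gives $\E|\av{\mathcal I(g_j)}|^2\le\|R\|_F^2\mu+O(\rho)$. Conclude with $|a+b|^2\le(1+\theta)|a|^2+(1+1/\theta)|b|^2$ and $1/d\le\rho$.
\end{proof}

\subsection{The effect of one task}
\label{app:drift}

Let $\mathcal E$ be the event that $|X^\top v|\le d^\kappa$ for every unit vector $v$ of the form $w_j$ or $(w_i\pm w_j)/|w_i\pm w_j|$. For $d\ge d_0$,
\[
\Pr(\mathcal E^c)\le6km^2\exp\big(-d^{2\kappa}/(2k)\big)\le\exp(-4d^\kappa).
\]
For a pair with $\delta=|w_i-w_j|>0$, put
\begin{equation}
\label{eq:zeta}
\zeta=\frac{z_i-z_j}{\delta},\qquad
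\zeta^+=\frac{z_i^+-z_j^+}{\delta}=\int_0^1\partial_zF\big(z_j+u(z_i-z_j),o\big)\,\zeta\,du .
\end{equation}
Both are $O_*(1)$, uniformly in $\delta$. On $\mathcal E$, the vectors $o,z_j^+,\zeta^+$ are bounded by a fixed polynomial in $d^\kappa$. We choose $\kappa\le1/20$ so small that $z_j,z_j^+,\zeta,\zeta^+$ have norm at most $d^{1/20}$ on $\mathcal E$.

The \emph{censored} process uses the same rules and frames as the true one, but skips the update whenever $\mathcal E$ fails. The two agree up to time $t_{\max}$, except with probability $\exp(-3d^\kappa)$. From now on, $\Delta$ denotes an increment of the censored process.

\begin{lemma}[Drifts]
\label{lem:drift}
The increments of $C_{ij}$, $\rho$ and $\mu$ are bounded by $O(d^{-9/10})$. So is that of $\log(1-C_{ij})$ when $C_{ij}<1$. Moreover, with $c=C_{ij}$:
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item $d\,\E\Delta c=K(c)-K(1)c+O(\sqrt V)$.
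\item If $c<1$, then $d\,\E\Delta\log(1-c)=\dfrac{K(1)c-K(c)}{1-c}+O(\sqrt V)$.
\item If $\beta=0$, then $d\,\E\Delta\rho\le-2\gamma\av{C_{ij}^2(1-|C_{ij}|)}+O(V^{5/4}+1/d)$.
\item If $\beta=0$ and $\|R\|_F^2\le K(1)-\gamma_0$, then $d\,\E\Delta\mu\le-\gamma_0\mu/2+O(\rho+V^{5/4})$.
\item If $\beta=0$, then $\Delta\rho$ and $\Delta\mu$ are $O_*(\sqrt V/d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_{ij}=z_i^+\cdot z_j^+-z_i\cdot z_j$. From \eqref{eq:update} and $X^\top X=dI$ we get the exact identity $\tilde w_i\cdot\tilde w_j=C_{ij}+Q_{ij}/d$. On $\mathcal E$ we have $|Q_{ij}|\le2d^{1/10}$. Expanding the normalization gives the stated bounds on $\Delta C_{ij},\Delta\rho,\Delta\mu$, and
\begin{equation}
\label{eq:inc}
d\,\Delta C_{ij}=\mathbf 1_{\mathcal E}\Big(Q_{ij}-\tfrac12C_{ij}(Q_{ii}+Q_{jj})\Big)+O_*(1/d).
\end{equation}
Removing $\mathbf 1_{\mathcal E}$ from the expectation of an $O_*(1)$ variable costs $O(1/d)$, by Cauchy--Schwarz. Put $M_{ij}=\E\,z_i^+\cdot z_j^+$. Since $\E\,z_i\cdot z_j=kC_{ij}$,
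\begin{equation}
\label{eq:mean}
d\,\E\Delta C_{ij}=M_{ij}-\tfrac12C_{ij}(M_{ii}+M_{jj})+O(1/d).
\end{equation}

(a) Lemma~\ref{lem:conc}(b) gives $M_{ij}=K(C_{ij})+O(\sqrt V)$.

(b) Let $\nu_j=|\tilde w_j|$. We have $\delta^2=2(1-c)$ and
\[
\delta^2\Big(1+\frac{|\zeta^+|^2-|\zeta|^2}{d}\Big)=|\tilde w_i-\tilde w_j|^2=(\nu_i-\nu_j)^2+2\nu_i\nu_j(1-c^+).
\]
Also $d(\nu_i^2-\nu_j^2)=\delta\big(\zeta^+\cdot(z_i^++z_j^+)-\zeta\cdot(z_i+z_j)\big)$. So on $\mathcal E$ the ratio $(\nu_i-\nu_j)^2/\delta^2$ is both $O(d^{-9/5})$ and $O_*(d^{-2})$. Solving for $(1-c^+)/(1-c)$ and taking logarithms gives the increment bound and
\[
d\,\Delta\log(1-c)=\mathbf 1_{\mathcal E}\Big(|\zeta^+|^2-|\zeta|^2-\tfrac12(Q_{ii}+Q_{jj})\Big)+O_*(1/d).
\]
As $\E|\zeta|^2=\E|z_i|^2=k$,
\begin{equation}
\label{eq:log}
d\,\E\Delta\log(1-c)=\E|\zeta^+|^2-\tfrac12(M_{ii}+M_{jj})+O(1/d).
\end{equation}
In the integral \eqref{eq:zeta}, replace $z_i,z_j,\zeta,o$ by $g_i,g_j,(g_i-g_j)/\delta,o_*$. By \eqref{eq:couple} and Lemma~\ref{lem:conc}(b), the error is $O_*(\sqrt V)$ uniformly in $\delta$. Hence
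\[
\E|\zeta^+|^2=\frac{\E|F_*(g_i)-F_*(g_j)|^2}{\delta^2}+O(\sqrt V)=\frac{K(1)-K(c)}{1-c}+O(\sqrt V),
\]
which proves (b).

(c) For $v=(v_j)\in(\R^k)^m$, define the seminorm $[v]=\av{C_{ij}\,v_i\cdot v_j}^{1/2}$. By \eqref{eq:op}, $[v]^2\le\sqrt\rho\,\av{|v_j|^2}$. Since $\Delta\rho=\av{2C_{ij}\Delta C_{ij}+(\Delta C_{ij})^2}$, equations \eqref{eq:inc} and \eqref{eq:mean} give
\[
d\,\E\Delta\rho=2\,\E[z^+]^2-2\av{C_{ij}^2M_{ii}}+O(1/d).
\]
Write $z_j^+=F_*(g_j)+\xi_j$. Then $\E[\xi]^2=O(\sqrt\rho\,V)$. Because $b_0=0$, we have $\E[F_*(g_\cdot)]^2=\av{C_{ij}K(C_{ij})}\le K(1)\rho$. By Cauchy--Schwarz the cross term is $O(\rho^{3/4}V^{1/2})$, so
\[
\E[z^+]^2=\av{C_{ij}K(C_{ij})}+O(V^{5/4}).
\]
Also $\av{C_{ij}^2M_{ii}}=K(1)\rho+O(V^{3/2})$. Finally,
\[
K(1)c^2-cK(c)=\sum_{\ell\ge2}b_\ell c^2(1-c^{\ell-1})\ge\gamma c^2(1-|c|).
\]

(d) Averaging \eqref{eq:mean},
\[
d\,\E\Delta\mu=\E|\av{z_j^+}|^2-K(1)\mu-\av{(w_j\cdot\bar w)(M_{jj}-K(1))}+O(1/d).
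\]
By \eqref{eq:op}, $\av{(w_j\cdot\bar w)^2}\le\sqrt\rho\,\mu$, so the third term is $O(V^{5/4})$. Apply Lemma~\ref{lem:conc}(c) with a constant $\theta$ such that $\theta K(1)\le\gamma_0/2$ for all rules.

(e) For $\rho$, use $\Delta C_{ij}=O_*(1/d)$ and $\av{|C_{ij}|}\le\sqrt\rho$. For $\mu$, average \eqref{eq:inc}. Here $\av{Q_{ij}}=|\av{z_j^+}|^2-|\av{z_j}|^2=O_*(V)$ by Lemma~\ref{lem:conc}(a,b), and $\av{C_{ij}Q_{ii}}=O_*(\sqrt\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Correlations are bounded, so censoring changes their expected increments, and that of $\rho$, by $O(d^{-2})$. Use Lemma~\ref{lem:drift}(a,c) and $2(1-|c|)\ge1-c^2$.
\end{proof}

\subsection{From one task to many}

The next lemma is a standard drift bound in the spirit of \citet{hajek}.

\begin{lemma}[Barrier]
\label{lem:barrier}
Let $Y_t$ be adapted with increments bounded by $h$, and let $\sigma$ be a stopping time. Let $a,u>0$ and $y\in[-\infty,\infty)$. Suppose the conditional mean of $Y_{t+1}-Y_t$ is at most $-a$ whenever $t<\sigma$ and $Y_t>y$. Then, except with probability $t_{\max}^2\exp(-au/(4h^2))$,
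\[
Y_t\le\max\{y+h+u,\ Y_0-at/2+u\}\qquad\text{for all }t\le\min(\sigma,t_{\max}).
\]
\end{lemma}

\begin{proof}
The martingale part $Z$ of $Y$ has increments bounded by $2h$. For $s<t$, Azuma's inequality gives
\[
\Pr\big[Z_t-Z_s\ge u+a(t-s)/2\big]\le\exp\Big(-\frac{(u+a(t-s)/2)^2}{8(t-s)h^2}\Big)\le\exp\Big(-\frac{au}{4h^2}\Big).
\]
Exclude all these events for $s<t\le t_{\max}$, and fix $t\le\min(\sigma,t_{\max})$. If $Y_s>y$ for all $s<t$, then $Y_t\le Y_0-at/2+u$. Otherwise let $s<t$ be the last time with $Y_s\le y$. Then $Y_t\le Y_{s+1}+u\le y+h+u$.
\end{proof}

We always use this lemma with $a$ of order $1/d$, constant $u$ and $h=O(d^{-9/10})$, for at most $O(m^2)$ processes. Each exponent is then of order $d^{4/5}$. The total failure probability, including that of censoring, is below $\exp(-d^\kappa)$ for $d\ge d_0$. It therefore suffices to treat the censored process.

\subsection{Formal proof of collapse}
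\label{app:collapse}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Since $\av{C_{ij}^\ell}\ge0$, we have $\av{K(C_{ij})}\ge\beta$. Lemma~\ref{lem:drift}(a) gives $d\,\E\Delta\mu\ge\beta-O(\sqrt V)$ and $d\,\E\Delta\rho\ge-O(\sqrt\rho)$. So there is a constant $\omega>0$ such that $\E\Delta V\ge\gamma_0/(2d)$ whenever $V<\omega$.

Apply Lemma~\ref{lem:barrier} to $Y=-V$, with $y=-\omega$ and $u=\omega/4$. At time $t_0=\lceil4\omega d/\gamma_0\rceil$ we get $V\ge\omega/2$. As $V\le2\sqrt\rho$, this means $\er(C)\le16/\omega^2$. The initial layer was arbitrary, so for any $t\ge t_0$ we can condition on the history up to $t-t_0$ and apply this to the last $t_0$ tasks.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lop}]
Put $\Gamma=\av{\phi(z_j\cdot s)^2}$. The probe output solves $\dot f=\Gamma(1-f)$, so the loss is $\lambda(\Gamma)=\frac12e^{-2\theta\Gamma}$. By rotation invariance, $\bar\Gamma=\E_X\Gamma$ is the same for all layers. Put $Y=\Gamma-\bar\Gamma$.

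A fresh layer has $\E Y^2=O(\E V)=O(1/n)$, by Lemma~\ref{lem:conc}(a) and \eqref{eq:couple}. Since $\lambda''$ is bounded on $[0,\infty)$, its expected loss is at most $\lambda(\bar\Gamma)+O(1/n)$.

For any layer, strict convexity gives $\E\lambda(\Gamma)\ge\lambda(\bar\Gamma)+c'\,\E\min(Y^2,1)$ with $c'>0$. Let $a_2\neq0$ be the second Hermite coefficient of $\phi^2$. Mehler's formula and \eqref{eq:couple} give $\E Y^2\ge a_2^2\rho/2-O(1/d)$. Since $Y=O_*(1)$ and $Y^2\le\min(|Y|,1)(|Y|+Y^2)$, Cauchy--Schwarz gives $\E\min(Y^2,1)\ge c''(\E Y^2)^2$ with $c''>0$. Now use that $\rho\ge1/r_1$ with probability at least $1/2$.
\end{proof}

\subsection{Formal proof of recovery}
\label{app:recovery}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Under (S), $F_*$ is odd and $o(\mathcal N(v,I_k))$ is even in $v$. Thus $\beta=0$ and $R=\E\nabla F_*(g)$, so $\|R\|_F^2=b_1=K(1)-\gamma$. Under either (S) or (C) we therefore have
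\[
\beta=0,\qquad\gamma\ge\gamma_0,\qquad\|R\|_F^2\le K(1)-\gamma_0 ,
\]
and all parts of Lemma~\ref{lem:drift} apply.

\paragraph{A Lyapunov function.}
Let $\mathcal B$ be any set of ordered pairs outside which $|C_{ij}|\le\frac12$, and put $b=|\mathcal B|/m^2$. Then $2\av{C_{ij}^2(1-|C_{ij}|)}\ge\rho-b$, and Lemma~\ref{lem:drift}(c) gives
\begin{equation}
\label{eq:rho}
d\,\E\Delta\rho\le-\gamma_0(\rho-b)+O(V^{5/4}+1/d).
\end{equation}
Choose a constant $\alpha\ge1$ such that $\alpha\gamma_0/2$ exceeds the constant multiplying $\rho$ in Lemma~\ref{lem:drift}(d). For $W=\mu+\alpha\rho\ge V$ we obtain $d\,\E\Delta W\le-\gamma_0W/2+O(W^{5/4}+b+1/d)$. Hence, for a small constant $\omega\in(0,1)$,
\begin{equation}
\label{eq:W}
d\,\E\Delta W\le-\gamma_0W/4+O(b+1/d)\qquad\text{whenever }W\le\omega .
\end{equation}
Decrease $\omega$ so that the errors in Lemma~\ref{lem:drift}(a,b) are at most $\gamma_0/8$ when $W\le\omega$. Let $\sigma_0$ be the first time that $W>\omega$.

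\paragraph{Pairs separate.}
Fix $i\ne j$ and write $c=C_{ij}$. For $\frac14<c<1$,
\[
\frac{K(1)c-K(c)}{1-c}=\sum_{\ell\ge2}b_\ell\,c\,\frac{1-c^{\ell-1}}{1-c}\ge\frac{\gamma_0}4 .
\]
So before $\sigma_0$, the process $Y=-\log(1-c)$ has drift at most $-\gamma_0/(8d)$ above $y=\log\frac43$. It starts at or below $\log(1/\varepsilon)$. Put
\[
t_1=\big\lceil16\,d\log(e/\varepsilon)/\gamma_0\big\rceil .
\]
Apply Lemma~\ref{lem:barrier} with $u=\frac14$, noting that $y+h+u\le\log2$. Up to time $\min(\sigma_0,t_{\max})$ we get $c(t)\le\frac12$, for all $t$ if $c(0)\le\frac14$, and for $t\ge t_1$ in any case.

The same conclusion holds for $-c$. Under (S) we have $-z_j^+=F(-z_j,o)$, so the proof of Lemma~\ref{lem:drift}(b) and the argument above apply to the pair $(w_i,-w_j)$. Under (C), for $c<-\frac14$,
\[
K(c)-K(1)c=\sum_{\ell\ge1}b_\ell(c^\ell+|c|)\ge|c|\sum_{\ell\ \mathrm{even}}b_\ell\ge\frac{\gamma_0}4 ,
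\]
and we use Lemma~\ref{lem:drift}(a) and Lemma~\ref{lem:barrier} with $Y=-c$, $y=\frac14$ and $u=\frac18$.

\paragraph{The rank stays high.}
Let $\mathcal B_0=\{(i,j):|C_{ij}(0)|>\frac14\}$. By Markov's inequality, $|\mathcal B_0|/m^2\le16/r_0$. Also $W(0)\le r_0^{-1/2}+\alpha/r_0$. Choose $r_0\ge3$ and $d_0$ so large that $W(0)\le\omega/4$, and that the error in \eqref{eq:W} is at most $\gamma_0\omega/16$ when $b\le16/r_0$.

Let $\sigma_1$ be the first time that $W>\omega$ or that a pair outside $\mathcal B_0$ has $|C_{ij}|>\frac12$. Before $\sigma_1$, $W$ has drift at most $-\gamma_0\omega/(16d)$ above $\omega/2$. Lemma~\ref{lem:barrier} with $u=\omega/4$ gives $W(t)\le\omega$ for all $t\le\min(\sigma_1,t_{\max})$. Since $\sigma_1\le\sigma_0$, the previous step shows that no pair outside $\mathcal B_0$ exceeds $\frac12$ in absolute value at these times either. Neither condition can then trigger $\sigma_1$ by time $t_{\max}$. So $\sigma_0\ge\sigma_1>t_{\max}$ outside the exceptional events, and the previous step proves item~1.

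\paragraph{Return to the fresh level.}
Let $\sigma_2$ be the first $t\ge t_1$ at which $W>\omega$ or $\max_{i\ne j}|C_{ij}|>\frac12$. We have shown that $\Pr[\sigma_2\le t_{\max}]\le\exp(-d^\kappa)$. For $t_1\le t<\sigma_2$ we may take $\mathcal B$ to be the diagonal, so $b=1/m$. By \eqref{eq:W} and Lemma~\ref{lem:drift}(e),
\[
d\,\E\Delta(W^2)\le-\gamma_0W^2/2+O(W/n)\le-\gamma_0W^2/4+O(n^{-2}).
\]
Thus $x_t=\E[W(t)^2\mathbf 1_{t<\sigma_2}]$ satisfies $x_{t+1}\le(1-\frac{\gamma_0}{4d})x_t+O(d^{-1}n^{-2})$. It follows that $x_t=O(n^{-2})$ for all $t\ge t_2$, where $t_2=t_1+O(d\log n)$.

Now put $y_t=\E[(\rho(t)-1/m)\mathbf 1_{t<\sigma_2}]$, whose integrand is nonnegative. For $t\ge t_2$, \eqref{eq:rho} and Jensen's inequality give
\[
y_{t+1}\le(1-\gamma_0/d)\,y_t+d^{-1}O\big(x_t^{5/8}+1/d\big).
\]
After $O(d\log n)$ further tasks, $y_t=O(n^{-5/4}+1/d)=O(m^{-5/4}+1/d)$. Since $\rho$ and $V$ are bounded, the exceptional events add only $O(1/d)$ to their expectations for $t\le t_{\max}$. This proves item~2 and the bound $\E V(t)=O(1/n)$. The total time is $O(d\log(n/\varepsilon))$, because $n\ge r_0\ge3$.

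Finally, Lemma~\ref{lem:conc}(b) gives $\E|o-o_*|^2=O(\E V)$ for any rule. Applying this to the trained layer and to a fresh one proves item~3.
\end{proof}

\subsection{Stability of the fully cloned manifold}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $\sigma$ be the first time that some $1-C_{ij}$ exceeds $2\varepsilon_0$. Equal units stay equal, so fix a pair with $c=C_{ij}<1$ at a time before $\sigma$. The unit vectors $v=(w_i+w_j)/|w_i+w_j|$ and $v'=(w_i-w_j)/\delta$ are orthogonal. Hence $g=G^\top v$ and $g'=G^\top v'$ are independent standard Gaussians.

Put $\epsilon=\sqrt{\varepsilon_0}+d^{-1/2}$. Every $w_l$ is within $O(\sqrt{\varepsilon_0})$ of $v$, so $z_l=g+O_*(\epsilon)$. Induction on coordinates gives $o=o(\delta_g)+O_*(\epsilon)$. Using \eqref{eq:zeta},
\[
z_l^+=F(g,o(\delta_g))+O_*(\epsilon),\qquad\zeta^+=\partial_zF(g,o(\delta_g))\,g'+O_*(\epsilon).
\]
By \eqref{eq:log}, $d\,\E\Delta\log(1-c)=\chi+O(\epsilon)$, which is at most $-\gamma_0/2$ for small $\varepsilon_0$ and large $d$. Lemma~\ref{lem:barrier}, with $Y=\log(1-c)$, $y=-\infty$ and $u=\log2$, gives the stated bound for all pairs and all $t\le\min(\sigma,t_{\max})$. That bound forces $\sigma>t_{\max}$.
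\end{proof}

\subsection{Verification for concrete architectures}

\begin{proof}[Proof of Proposition~\ref{prop:arch}]
(a) The orthogonal map $(z,A)\mapsto(-z,AJ^\top)$ preserves the contribution of a unit to the output and fixes $A=0$. It therefore commutes with the gradient steps of that unit for every given $o$. So $F$ is odd and $H$ is even in $z$. If $\phi$ and $\phi'$ are bounded, then at $o=o_*$ all increments of $A$ and $z$ are bounded uniformly in $z$. Hence $F_*(z)-z$ is bounded. If $\gamma=0$, then $F_*$ is also linear, so it is the identity.

\paragraph{A small-step expansion.}
Let $h_a(z)$ be the feature of a unit on example $a$, and let $r_a$ be the gradient of the loss in $f(x_a)$ at $f=0$. After $\tau$ steps, $A=-\eta\tau\sum_ar_ah_a(z)^\top+O(\eta^2)$, and $z$ has moved by $O(\eta^2)$. Summing the updates of $z$,
\begin{equation}
\label{eq:small}
F_*(z)=z+\binom T2\eta^2\,\nabla U(z)+O(\eta^3),\qquad U(z)=\frac12\Big\|\sum_ar_ah_a(z)^\top\Big\|_F^2 .
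\end{equation}
All remainders here and below are polynomially bounded in $z$, because the maps are tempered. The same holds for their derivatives with respect to a bounded shift of the Gaussian. So, for small $\eta$, we have $\beta>0$ if $\E\nabla U(g)\ne0$, and $\gamma>0$ if $\nabla U$ is not affine.

\paragraph{Parity.}
In (b), $U(z)=\phi(sz)^2/8$, so $\nabla U$ is not affine. If $\phi$ is odd or even, apply (a). In general $\E U'(g)=\frac s8\,\E\psi(sg)$, where $\psi$ is the even part of $(\phi^2)'$. Up to a nonzero factor, $\E\psi(sg)$ is the Laplace transform of $\psi(\sqrt x)/\sqrt x$ at $1/(2s^2)$. Its zeros are therefore discrete unless $\psi=0$. But $\psi=0$ means that $\phi^2$ is even, so $(\phi(u)-\phi(-u))(\phi(u)+\phi(-u))=0$. By analyticity, $\phi$ is then even or odd.

\paragraph{Plain and concatenated layers.}
Each activation in (c) has the form $\phi(u)=u/2+e(u)$, where $e$ is even, nonnegative and strictly increasing on $[0,\infty)$. Take the points to be the standard basis, sum the loss over them, and let $P=I-\mathbf 1\mathbf 1^\top/k$. The vectors $r_a$ are the columns of $-P$. For the plain layer $U=\frac12|P\phi(z)|^2$, with $\phi$ applied entrywise, and
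\[
\E\,\partial_1U(g)=(1-1/k)\operatorname{Cov}\big(\phi(g_1),\phi'(g_1)\big)=\tfrac12(1-1/k)\,\E[g_1e'(g_1)]>0 .
\]
So it collapses. For the concatenated layer $U=\frac14|Pz|^2+|Pe(z)|^2$. The derivative $\partial_1\partial_2U=-\frac1{2k}-\frac2ke'(z_1)e'(z_2)$ is not constant, so $\gamma>0$. Part (a) applies, with $J$ exchanging the two features.

\paragraph{Batch normalization.}
Now $h(z)=\phi(\hat z)\in\R^k$, where $\hat z=Pz/\sqrt{\epsilon+|Pz|^2/k}$ and $\epsilon>0$ is fixed. We check the three conditions in (C).

Since $h$ is invariant under shifts along $\mathbf 1$, we have $F_*(z)-z\perp\mathbf 1$. Since $F_*$ commutes with permutations of the coordinates, $\E F_*(g)$ is a multiple of $\mathbf 1$. Hence $\beta=0$.

The odd part of $U=\frac12|Ph|^2$ is $\frac12\hat z\cdot e(\hat z)$, which is nonzero at $z=(2,-1,-1,0,\dots,0)$. By \eqref{eq:small}, $F_*$ has a nonzero even part for small $\eta$, so $\sum_{\ell\ \mathrm{even}}b_\ell>0$.

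It remains to bound $R$. Arrange the logits as the matrix $f=\av{A_jh(z_j)^\top}$. The gradient of the loss is $r(f)=-P+Pf/k+O(\|f\|^2)$, and one step is
\[
A\leftarrow A-\eta\,rh,\qquad z\leftarrow z-\eta\,(Dh)^\top r^\top A .
\]
Let the initial law of $z$ be $\mathcal N(v,I_k)$, and put $\Gamma=\E[hh^\top]$ under this law. After $\tau$ steps,
\[
r=-P+\frac{\eta\tau}kP\Gamma+O(\eta^2),\qquad A=\eta\tau Ph-\frac{\eta^2}k\binom\tau2P\Gamma h+O(\eta^3).
\]
With $\alpha_1=\frac1k\sum_{\tau<T}\tau^2>0$ and $\alpha_2=\frac1k\binom T3>0$, this yields
\[
z^+=z+\binom T2\eta^2\nabla U-\eta^3(Dh)^\top(\alpha_1\Gamma P+\alpha_2P\Gamma)h+O(\eta^4).
\]
Write $R=R_0+R_1$, where $R_0=\E\nabla F_*(g)=I+O(\eta^2)$ and $R_1=O(\eta^3)$ is the response through $o$. Then $\|R\|_F^2=b_1+2\tr R_1+O(\eta^5)$. Put $B_a=\E[h(g)\,\partial_ah(g)^\top]$, so that $\Gamma_a:=\partial\Gamma/\partial v_a=B_a+B_a^\top$ at $v=0$. Then
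\[
\tr R_1=-\eta^3\sum_a\big(\alpha_1\tr(\Gamma_aPB_a)+\alpha_2\tr(P\Gamma_aB_a)\big)+O(\eta^4).
\]
Let $Z=PB_aP$, $p=PB_a\mathbf 1$ and $q=PB_a^\top\mathbf 1$. Splitting $B_a$ into blocks along $P$ and $I-P$ gives
\begin{align*}
\tr(\Gamma_aPB_a)&=\tr Z^2+\|Z\|_F^2+(p\cdot q+|p|^2)/k,\\
\tr(P\Gamma_aB_a)&=\tr Z^2+\|Z\|_F^2+(p\cdot q+|q|^2)/k .
\end{align*}
Always $\tr Z^2+\|Z\|_F^2\ge0$, so it suffices to show that $p\cdot q\ge0$ and $q\ne0$.

The function $\Sigma=\mathbf 1\cdot h=\sum_le(\hat z_l)$ is even. By parity, $p=\frac12\E[\hat z\,\partial_a\Sigma]$ and $q=\frac12\E[\Sigma\,\partial_a\hat z]$. The matrices $\E[\hat z\,\nabla\Sigma^\top]$ and $\E[\Sigma\,D\hat z]$ commute with permutations and annihilate $\mathbf 1$, so both are multiples of $P$. The first has trace $\E[\hat z\cdot\nabla\Sigma]\ge0$, because moving along $Pz$ does not decrease any $|\hat z_l|$. The second has positive trace, because $\Sigma>0$ almost everywhere and $D\hat z$ is positive definite on $\mathbf 1^\perp$. Thus $p\cdot q\ge0$ and $q\ne0$. It follows that $\|R\|_F^2<b_1\le K(1)$ for small $\eta$, which completes (c).

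\paragraph{Bistability.}
In (d), put $\psi=\phi\phi'$ and regard $\Loss$ as a function of $f$. Two steps give exactly
\[
z_j^+=z_j+\eta^2\Loss'(0)\,\Loss'\big(-\eta\Loss'(0)\av{\phi(z_l)^2}\big)\,\psi(z_j).
\]
Since $\Loss'(0)\ne0$, part (a) shows that (S) holds for small $\eta$. Let $a(g)=\eta^2\Loss'(0)\Loss'(-\eta\Loss'(0)\phi(g)^2)$. Gaussian integration by parts gives
\[
\chi=\E(1+a\psi')^2-\E(g+a\psi)^2=-2\,\E[a'\psi]+O(\eta^4)=4\eta^3\Loss'(0)^2\Loss''(0)\,\E\psi^2+O(\eta^4).
\]
Here $\Loss''(0)=(\log2-1)/4<0$, so $\chi<0$ for small $\eta$.
\end{proof}

\end{document}
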